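\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{{\mathrm{d}}}
\newcommand{\E}{{\mathbb{E}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Entropies with Exponential Weights: Sharp Bounds for Finite Markov Processes with a Given Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $f$-divergences find the conditional minima of the Markov order, but they cannot tell
continuous-time evolution from the action of an arbitrary stochastic matrix with the same
equilibrium. We construct explicit convex entropies that can. On a finite state space with a
positive equilibrium, give each state its own convex function, replace the equilibrium
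probabilities by independent exponential variables with the same means, solve a transport
problem, and average. We prove that the result never increases in a continuous-time Markov
process with this equilibrium, reversible or not. The family contains the $f$-divergences.
It also gives an exact formula for the largest probability of an event attainable from a given
distribution. The resulting inequalities characterize the Markov order for pairs of
distributions in which no three states reverse the order of their ratios to equilibrium, and
they are insufficient in every compartment where such a reversal occurs. It follows that the
set attainable from a distribution is convex if and only if its ratio to equilibrium takes at
most two values.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Boltzmann had one $H$-function. R\'enyi, Csisz\'ar and Morimoto
\cite{Renyi,Csiszar,Morimoto} found that Markov kinetics has one for every convex function
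$h$, the $f$-divergence
\begin{equation}\label{fdiv}
H_h(P)=\sum_i p_i^*h(x_i),\qquad x_i=\frac{p_i}{p_i^*}\,.
\end{equation}
Throughout, there are $n\geq2$ states and a fixed positive equilibrium distribution $P^*$.
A {\em generator} is a matrix $Q=(q_{ij})$ with $q_{ij}\geq0$ for $i\neq j$, zero column sums,
and $QP^*=0$. Detailed balance is not assumed. The {\em Markov order} $\succ$ \cite{GGJ} is the
smallest closed transitive relation on distributions that contains all pairs $(P,e^QP)$. We
call $K(P)=\{P'\,|\,P\succ P'\}$ the {\em future} of $P$.

Gorban \cite{Maxallent} proved that, under moment conditions, the positive minimal elements of
this order are exactly the positive minimizers of the strictly convex divergences (\ref{fdiv}).
For inference, then, these entropies are enough. For attainability they are not. With two
equiprobable states, no $H_h$ distinguishes $(1,0)$ from $(0,1)$, yet no Markov process with
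this equilibrium carries one to the other. Moreover, the divergences always allow a convex set
of distributions, whereas $K(P)$ is convex in one of Gorban's three-state examples and not in
the other \cite[Fig.~4]{Maxallent}.

\subsection{One entropy for each state}

The ``anarchism'' discussed in \cite{Maxallent} is the freedom to choose $h$. Suppose that
{\em each state} chooses its own function. The sum $\sum_ip_i^*h_i(x_i)$ is in general not a
Lyapunov function. Can it be completed to one, and does the completion see what the
$f$-divergences miss? We answer both questions affirmatively, by making the equilibrium
itself uncertain.

Let $\eta_1,\ldots,\eta_n$ be independent exponential random variables with
$\E\eta_i=p_i^*$. For a set of states $B$, write $\eta(B)=\sum_{i\in B}\eta_i$. A {\em plan}
for $\eta$ is a non-negative $n\times n$ matrix $\pi$ whose $i$th row and $i$th column both sum
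to $\eta_i$, for every $i$. The set of plans is $\Gamma(\eta)$.

\begin{definition}
For continuous convex functions $\mathbf h=(h_1,\ldots,h_n)$ on $[0,\infty)$, the entropy with
exponential weights is
\begin{equation}\label{Hh}
\boxed{H_{\mathbf h}(P)=\E\max_{\pi\in\Gamma(\eta)}\sum_{i,j}\pi_{ij}\,h_j(x_i).}
\end{equation}
\end{definition}

The diagonal plan shows that $H_{\mathbf h}(P)\geq\sum_ip_i^*h_i(x_i)$. If all the $h_j$
coincide, we recover (\ref{fdiv}). Another choice is $h_j(x)=x$ for $j\in B$ and $h_j=0$
otherwise. The best plan then fills the columns of $B$ from the rows with the largest $x_i$,
and (\ref{Hh}) becomes the {\em event entropy}
\begin{equation}\label{HB}
\boxed{H_B(P)=\int_0^\infty\E\min\{\eta(A_\theta),\eta(B)\}\,\D\theta,
\qquad A_\theta=\{i\,|\,x_i>\theta\}.}
\end{equation}
It satisfies $H_B(P)\geq P(B)$. With $P^*$ in place of $\eta$, the integral would be the value
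at $s=P^*(B)$ of the classical Lorenz function
\begin{equation}\label{Lorenz}
\Lambda_P(s)=\int_0^\infty\min\{P^*(A_\theta),s\}\,\D\theta .
\end{equation}

\subsection{What the new entropies see}

Theorem~\ref{Htheorem} is the $H$-theorem for (\ref{Hh}). Theorem~\ref{event} shows that the
event entropies cannot be improved: for all $P^*$, $P$ and $B$,
\begin{equation}\label{max}
\boxed{\max_{P'\in K(P)}P'(B)=H_B(P).}
\end{equation}
For instance, take $P=P^*(\cdot\,|A)$. If a continuous-time chain, possibly with time-dependent
rates, preserves $P^*$ and starts from it, then
$$\Pr(\mbox{it is in $A$ at time $0$ and in $B$ at time $t$})\leq\E\min\{\eta(A),\eta(B)\},$$
and the constant is the best possible for every $A$ and $B$.

All the inequalities $H_B(P)\geq H_B(P')$ together can be checked in $O(n^3)$ arithmetic
operations (Theorem~\ref{criterion}). Theorem~\ref{exact} identifies the compartments of the
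simplex in which they characterize $K(P)$. This also explains Gorban's figure: $K(P)$ is convex
exactly when $x$ takes at most two values (Corollary~\ref{convex}).

\subsection{Earlier work and the main tool}

For the equidistribution, attainable sets were studied by Zylka \cite{Zylka} and by Thon and
Wallace \cite{TW}. Hay, Schiff and Fisch \cite{HSF1,HSF2} maximize linear functions on these
sets by enumerating reduced decompositions of a permutation. If no triple is reversed, the
decomposition is unique up to commutation \cite{BJS}. For the equidistribution, therefore, the
optimal protocols used below can be read off from their work.

For arbitrary $P^*$, the closest results are those of Lostaglio and Korzekwa \cite{LK,KL}. They
give a finite description of $K(P)$, which we recall in Proposition~\ref{finite}, and optimize
by a search through sequences of orderings of the states, implemented for $n\leq7$. For the
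probability of an event, (\ref{max}) replaces that search by a formula. Convex Lyapunov
functions outside the class (\ref{fdiv}), and a criterion for recognizing them, appear in
\cite{G14,G19}. To our knowledge, the family (\ref{Hh}) and the formula (\ref{max}) are new.

The exponential weights were suggested by the gladiator game of Kaminsky, Luks and Nelson
\cite{KLN}, where a recursion with coefficients $a/(a+b)$ is solved by comparing sums of
exponential variables. The property of the weights that drives the proofs is an integration by
parts: if $g$ is Lipschitz and vanishes at $\eta_i=0$, then
\begin{equation}\label{parts}
\boxed{\E\,g(\eta)=p_i^*\,\E\,\frac{\partial g}{\partial\eta_i}(\eta).}
\end{equation}

\section{The $H$-theorem for exponential weights}

Let $\mathcal F$ be the set of all means $\E\pi(\eta)$ of measurable choices
$\pi(\eta)\in\Gamma(\eta)$. This convex set is a weighted version of a fiber polytope \cite{BS}.
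Every $F\in\mathcal F$ has row and column sums $P^*$, and the matrix
$D={\rm diag}(P^*)$ belongs to $\mathcal F$. For a real matrix $C$, put
$$W(C)=\E\max_{\pi\in\Gamma(\eta)}\langle C,\pi\rangle,\qquad
\langle C,\pi\rangle=\sum_{i,j}C_{ij}\pi_{ij}\,.$$
The function $W$ is Lipschitz and is non-decreasing in each entry of $C$.

\begin{theorem}\label{Htheorem}
{\rm(a)} The set $\mathcal F$ is a polytope, and $e^{tQ}\mathcal F\subseteq\mathcal F$ for every
generator $Q$ and all $t\geq0$. In particular, $MD\in\mathcal F$ whenever $M$ is a product of
such exponentials or a limit of such products.

{\rm(b)} Every function {\rm(\ref{Hh})} is convex, and $P\succ P'$ implies
$H_{\mathbf h}(P)\geq H_{\mathbf h}(P')$.
\end{theorem}

\begin{proof}
Regard rows and columns as the vertices of a complete bipartite graph, and entries as its
edges. Call $C$ {\em generic} if the alternating sum of its entries around every cycle is
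non-zero.

{\em The optimal plan.} Let $C$ be generic. The support of an optimal plan is a forest, since
otherwise a small alternating change around a cycle would improve it. A forest supports at most
one matrix with given row and column sums. Applying this to the support of the midpoint of two
optimal plans shows that the optimal plan $\pi^C(\eta)$ is unique.

A plan is optimal exactly when no feasible change around a cycle improves it. Hence the
function $\pi^C$ depends only on the signs of the alternating sums. There are thus finitely many
matrices $F^C=\E\pi^C(\eta)\in\mathcal F$, and $F^C$ is locally constant in $C$. For all
$F\in\mathcal F$ and generic $C$, we have $\langle C,F\rangle\leq\langle C,F^C\rangle=W(C)$.
Generic matrices are dense, so $\mathcal F$ is the convex hull of the $F^C$, and $W$ is its
support function.

{\em Dependence on the weights.} Fix a generic $C$ and a forest $T$ that occurs as the support
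of an optimal plan. Linear programming duality gives numbers $u_l,v_j$ with
\begin{equation}\label{dual}
C_{lj}\leq u_l+v_j\ \mbox{ for all }l,j,\qquad C_{lj}=u_l+v_j\ \mbox{ on }T.
\end{equation}
The vectors $\eta$ that admit a plan supported in $T$ form a closed polyhedral cone. On this
cone that plan is linear in $\eta$, and it is optimal by (\ref{dual}). Finitely many such cones
cover the non-negative orthant. Thus $\pi^C$ is Lipschitz, and almost every $\eta$ is interior
to one of the cones.

At such a point, the matrix $\partial\pi^C/\partial\eta_i$ is supported in $T$. Its row $i$ and
its column $i$ sum to $1$, and all other rows and columns sum to $0$. Deleting an edge $(i,j)$
of $T$ cuts off a subtree that contains column $j$ but not row $i$. The entry on this edge
equals the total of the column sums in the subtree minus the total of its row sums. It is
therefore $1$ if the subtree contains column $i$, and $0$ otherwise. Since row $i$ sums to $1$,
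there is a unique index $\kappa(i)$, depending on $\eta$, such that
$$\frac{\partial\pi^C_{ij}}{\partial\eta_i}=\mathbf 1\{j=\kappa(i)\},\qquad (i,\kappa(i))\in T.$$
As $\pi^C_{ij}=0$ at $\eta_i=0$, identity (\ref{parts}) gives
\begin{equation}\label{kappa}
F^C_{ij}=p_i^*\Pr(\kappa(i)=j).
\end{equation}

{\em The time derivative.} By (\ref{kappa}),
$$\langle Q^{\top}C,F^C\rangle
=\E\sum_{i,l,\;l\neq i}q_{li}p_i^*\left(C_{l\kappa(i)}-C_{i\kappa(i)}\right).$$
By (\ref{dual}), the sum under the expectation is at most
$$\sum_{i,l,\;l\neq i}q_{li}p_i^*(u_l-u_i)=\sum_lu_l\,(QP^*)_l=0 .$$
The curve $C(t)=e^{tQ^\top}C$ is analytic, so it is generic except at isolated times. At all
other times, $\frac{\D}{\D t}W(C(t))=\langle Q^\top C(t),F^{C(t)}\rangle\leq0$. By continuity,
\begin{equation}\label{Wmon}
W(e^{tQ^\top}C)\leq W(C)\quad\mbox{for all $C$ and all $t\geq0$}.
\end{equation}
For $F\in\mathcal F$ this gives $\langle C,e^{tQ}F\rangle\leq W(C)$ for all $C$, which proves (a).

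{\em The entropies.} We have $H_{\mathbf h}(P)=W(C)$ with $C_{ij}=h_j(x_i)$. This function of $P$
is continuous, and it is convex as an average of maxima of convex functions. If $P'=e^QP$, then
$x'=Nx$, where $N=D^{-1}e^QD$ is non-negative with unit row sums. By Jensen's inequality, the
matrix $C'$ of $P'$ satisfies $C'\leq NC$ entrywise. Also $N=e^{\tilde Q^\top}$, where
$\tilde Q=DQ^\top D^{-1}$ is again a generator. Hence $W(C')\leq W(NC)\leq W(C)$ by
(\ref{Wmon}). The relation $H_{\mathbf h}(P)\geq H_{\mathbf h}(P')$ is closed and transitive, so
it contains the Markov order.
\end{proof}

\section{The largest attainable probability of an event}

For an ordering $\sigma$ of the states, the closed {\em compartment} $\mathcal C_\sigma$
consists of the distributions whose ratios $x_i$ are non-increasing along $\sigma$. An
{\em initial segment} of $\sigma$ is the set of its first $k$ states, $0\leq k\leq n$.

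A {\em relaxation} moves probability from a state $a$ to a state $b$ with $x_a\geq x_b$, and
stops no later than the moment when $x_a=x_b$. It is the action of $e^{tQ}$,
$0\leq t\leq\infty$, for the two-state chain $a\rightleftharpoons b$, so it belongs to the Markov
order. An {\em exchange} takes $P\in\mathcal C_\sigma$, completely equilibrates two neighbours in
$\sigma$, and swaps them in the ordering. The resulting distribution lies in both the old and
the new compartment.

\begin{lemma}\label{gradient}
Number the states along $\sigma$. On $\mathcal C_\sigma$, the event entropy is linear:
\begin{equation}\label{linear}
\boxed{H_B(P)=\sum_kp_k\varphi_k,\qquad
\varphi_k=\Pr\Big(\sum_{i\leq k,\;i\notin B}\eta_i<\sum_{i\geq k,\;i\in B}\eta_i\Big).}
\end{equation}
We have $\varphi_k\geq\varphi_{k+1}$, with equality exactly in the following cases:
\begin{enumerate}
\item[{\rm(E1)}] $k\notin B$ and $k+1\in B$;
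\item[{\rm(E2)}] all of $1,\ldots,k+1$ are in $B$;
\item[{\rm(E3)}] none of $k,\ldots,n$ is in $B$.
\end{enumerate}
If $B$ is an initial segment of $\sigma$, then $H_B(P)=P(B)$.
\end{lemma}

\begin{proof}
Let $[k]=\{1,\ldots,k\}$. By (\ref{HB}), $H_B(P)=\sum_kx_k\E g_k$, where
$$g_k=\min\{\eta([k]),\eta(B)\}-\min\{\eta([k-1]),\eta(B)\}.$$
Put $Z=\sum_{i>k,\,i\in B}\eta_i-\sum_{i<k,\,i\notin B}\eta_i$, which does not involve $\eta_k$.
Then
$$g_k=\begin{cases}\min\{\eta_k,Z\}-\min\{0,Z\}&\mbox{if }k\notin B,\\
\eta_k+\min\{0,Z\}-\min\{0,Z+\eta_k\}&\mbox{if }k\in B.\end{cases}$$
In both cases $g_k$ vanishes at $\eta_k=0$, and $\partial g_k/\partial\eta_k$ is almost surely
the indicator of the event in (\ref{linear}). Identity (\ref{parts}) gives
$\E g_k=p_k^*\varphi_k$, which proves (\ref{linear}).

When $k$ is replaced by $k+1$, the left sum in (\ref{linear}) gains $\eta_{k+1}$ if
$k+1\notin B$, and the right sum loses $\eta_k$ if $k\in B$. Hence $\varphi_k\geq\varphi_{k+1}$.
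In case (E1) the sums do not change. In case (E2) both probabilities are $1$, and in case (E3)
both are $0$.

In each remaining case there is a non-empty open set of weights on which the event holds for $k$
and fails for $k+1$. If $k\in B$ and $k+1\notin B$, take $\eta_k$ and $\eta_{k+1}$ large. If both
states are in $B$ and some $i<k$ is not, take $\eta_i$ large and $\eta_k$ much larger. If neither
is in $B$ and some $i>k+1$ is, take $\eta_i$ large and $\eta_{k+1}$ much larger.

Finally, for an initial segment $B$, $\varphi$ is the indicator of $B$.
\end{proof}

\begin{theorem}\label{event}
For every distribution $P$ and every set of states $B$, the maximum of $P'(B)$ over $K(P)$ equals
$H_B(P)$. It is attained after at most $|B|(n-|B|)$ exchanges.
\end{theorem}

\begin{proof}
If $P\succ P'$, then $P'(B)\leq H_B(P')\leq H_B(P)$ by Theorem~\ref{Htheorem}.

Start with an ordering whose compartment contains $P$. As long as a state outside $B$ immediately
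precedes a state in $B$, exchange them. By case (E1) of Lemma~\ref{gradient}, this does not
change $H_B$. No pair is exchanged twice. When the procedure stops, $B$ is an initial segment,
and the final distribution satisfies $P'(B)=H_B(P')=H_B(P)$.
\end{proof}

This procedure also evaluates $H_B(P)$ exactly in $O(n^2)$ arithmetic operations.

\begin{remark}
Let $B$ be a non-empty proper set of states, and impose the condition $P'(B)=m$ with
$P^*(B)\leq m\leq1$. By Jensen's inequality, all strictly convex $f$-divergences select the same
distribution, the one whose ratio to $P^*$ is constant on $B$ and on its complement. This Maxent
distribution lies in the future of $P$ if and only if $m\leq H_B(P)$. For sufficiency, attain the
maximum, equilibrate inside $B$ and inside its complement, and then move straight towards $P^*$.
\end{remark}

\section{Comparison of the event entropies with the Markov order}

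By Theorem~\ref{event}, the smallest set that contains $K(P)$ and is defined by bounds on
probabilities of events is the polytope
$$\Pi(P)=\{P'\,|\,P'(B)\leq H_B(P)\mbox{ for all }B\}.$$
To compare it with $K(P)$, we use two known facts, due in substance to Perry et al.\ \cite{Perry}
and to Lostaglio and Korzekwa \cite{LK}. The Appendix proves them in the form needed here.

\begin{proposition}\label{finite}
For a distribution $V$ and an ordering $\tau$, let $\mathcal C_\tau(V)$ be the set of all
$P'\in\mathcal C_\tau$ with $P'(B)\leq V(B)$ for every initial segment $B$ of $\tau$.

{\rm(a)} Every point of $\mathcal C_\tau(V)$ is reached from $V$ by finitely many relaxations.

{\rm(b)} $K(P)$ is a finite union of sets $\mathcal C_\tau(V)$, where each $V$ is obtained from
$P$ by finitely many exchanges.
\end{proposition}

For $F=\E\pi\in\mathcal F$, the vector $Fx$ is a probability distribution, and
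\begin{equation}\label{Fx}
(Fx)(B)=\int_0^\infty\E\sum_{i\in B,\;j\in A_\theta}\pi_{ij}\;\D\theta\leq H_B(P).
\end{equation}
Thus $\mathcal Fx\subseteq\Pi(P)$. By Theorem~\ref{Htheorem}(a), the set $\mathcal Fx$ is
invariant under relaxations.

Given an ordering $\tau$, cut $[0,\sum_i\eta_i]$ into intervals of lengths $\eta_i$ in two ways:
along $\tau$, and in order of decreasing $x_i$. Let $\pi_{ij}$ be the length of the overlap of
interval $i$ of the first partition with interval $j$ of the second. For this plan, (\ref{Fx}) is
an equality on all initial segments of $\tau$. Hence $\mathcal Fx$ contains the distribution
$V^\tau$ defined by
\begin{equation}\label{vertex}
V^\tau(B)=H_B(P)\quad\mbox{for all initial segments $B$ of $\tau$}.
\end{equation}
These are the vertices of $\Pi(P)$, as in Edmonds' greedy rule \cite{Edmonds}. Indeed, if $\psi$
is non-increasing along $\tau$, summation by parts shows that $V^\tau$ maximizes
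$\sum_i\psi_ip'_i$ on $\Pi(P)$.

\begin{theorem}\label{criterion}
Let $P'\in\mathcal C_\tau$. The following are equivalent:
\begin{enumerate}
\item[{\rm(i)}] $H_B(P)\geq H_B(P')$ for all $B$;
\item[{\rm(ii)}] $P'\in\Pi(P)$;
\item[{\rm(iii)}] $P'(B)\leq H_B(P)$ for the $n-1$ non-empty proper initial segments of $\tau$;
\item[{\rm(iv)}] $P'=Fx$ for some $F\in\mathcal F$.
\end{enumerate}
They can be checked in $O(n^3)$ arithmetic operations.
\end{theorem}

\begin{proof}
Since $P'(B)\leq H_B(P')$, (i) implies (ii), which implies (iii). Condition (iii) says that
$P'\in\mathcal C_\tau(V^\tau)$. Then (iv) follows from Proposition~\ref{finite}(a) and the
invariance of $\mathcal Fx$.

Assume (iv). By Theorem~\ref{event}, relaxations lead from $P'$ to some $P''$ with
$P''(B)=H_B(P')$. This $P''$ also lies in $\mathcal Fx$, so (\ref{Fx}) gives (i). Checking (iii)
takes $n-1$ evaluations of $H_B$.
\end{proof}

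We say that $\tau$ {\em reverses a triple} of $P$ if there are states with $x_i>x_j>x_k$ which
$\tau$ lists in the order $k,j,i$, not necessarily consecutively.

\begin{theorem}\label{exact}
For every distribution $P$ and every ordering $\tau$, the following are equivalent:
\begin{enumerate}
\item[{\rm(i)}] $\tau$ reverses no triple of $P$;
\item[{\rm(ii)}] $V^\tau\in K(P)$;
\item[{\rm(iii)}] $K(P)\cap\mathcal C_\tau=\Pi(P)\cap\mathcal C_\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof $B$ ranges over the initial segments of $\tau$.

First, $V^\tau\in\mathcal C_\tau$. Otherwise a relaxation would move probability towards the
beginning of $\tau$ and, by (\ref{vertex}), leave the invariant set $\Pi(P)=\mathcal Fx$. So
(iii) implies (ii). The converse follows from Proposition~\ref{finite}(a) and
$K(P)\subseteq\Pi(P)$.

{\em {\rm(i)} implies {\rm(ii)}.} Order the states by decreasing $x_i$, breaking ties as in
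$\tau$. No three states appear in opposite orders in this ordering and in $\tau$. Repeatedly
exchange neighbours whose order disagrees with $\tau$. The set of disagreeing pairs shrinks at
each step, so no such triple ever appears.

Consider one exchange, of the states numbered $k,k+1$ in the current ordering. If $B$ contains
exactly one of them, we are in case (E1). If $B$ contains both, an earlier state outside $B$
would form an oppositely ordered triple with them, so we are in case (E2). If $B$ contains
neither, the same argument with a later state gives (E3). Thus every $H_B$ is preserved. The
final ordering is $\tau$, and the final distribution satisfies $P'(B)=H_B(P')=H_B(P)$. It is
$V^\tau$.

{\em {\rm(ii)} implies {\rm(i)}.} By Proposition~\ref{finite}, finitely many relaxations lead
from $P$ to $V^\tau$. Every $H_B$ is constant along this path, because it cannot increase and
$H_B(V^\tau)\geq V^\tau(B)=H_B(P)$. Suppose that $\tau$ lists $k,j,i$ in this order, and that
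$x_i>x_j>x_k$ at the start of a non-trivial relaxation from $a$ to $b$. We show that these
strict inequalities survive the relaxation. Since they fail at $V^\tau\in\mathcal C_\tau$, they
cannot hold at $P$.

For a short time after its start, the relaxation stays in one compartment $\mathcal C_\sigma$.
There $\varphi_a=\varphi_b$ for every $B$. Since $\varphi$ is monotone,
$\varphi_r=\varphi_s$ for each pair of neighbours $r,s$ on the stretch of $\sigma$ from $a$ to
$b$, with $r$ first. For such a pair, Lemma~\ref{gradient} gives three facts.
\begin{enumerate}
\item State $s$ precedes $r$ in $\tau$. Otherwise the segment $B$ ending with $r$ fits none of
(E1)--(E3).
\item Every state before $r$ in $\sigma$ is also before $r$ in $\tau$. This is (E2) for the
segment ending with $r$.
\item Every state after $s$ in $\sigma$ is also after $s$ in $\tau$. This is (E3) for the segment
ending just before $s$.
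\end{enumerate}
By the first two facts, the second member of one pair cannot be the first member of the next.
Hence $a$ and $b$ are neighbours in $\sigma$. The second fact, applied to $i$, shows that
$j\neq a$. The third, applied to $k$, shows that $j\neq b$.

Thus $x_j$ does not change, and it lies outside the open interval between the initial values of
$x_b$ and $x_a$. The final values of $x_a$ and $x_b$ lie inside this interval. Every strict
comparison with $x_j$ is therefore preserved.
\end{proof}

\begin{corollary}\label{moments}
{\rm(a)} Suppose that no three states satisfy both $x_i>x_j>x_k$ and $x'_i<x'_j<x'_k$. Then
$P\succ P'$ if and only if $H_B(P)\geq H_B(P')$ for all $B$.

{\rm(b)} Let $\psi\in\mathbb R^n$ be non-negative. Then
$$\max_{P'\in K(P)}\sum_i\psi_ip'_i\leq\int_0^\infty H_{\{i\,|\,\psi_i>s\}}(P)\,\D s,$$
with equality if no three states satisfy both $x_i>x_j>x_k$ and $\psi_i<\psi_j<\psi_k$.
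\end{corollary}

\begin{proof}
Let $\tau$ order the states by decreasing $x'_i$ in (a), and by decreasing $\psi_i$ in (b), with
ties broken by decreasing $x_i$. Under the stated conditions, $\tau$ reverses no triple of $P$.
Part (a) follows from Theorems~\ref{criterion} and \ref{exact}. In (b), the integral is the value
of the moment at $V^\tau$, which maximizes it on $\Pi(P)$. Apply Theorem~\ref{exact}.
\end{proof}

\begin{corollary}\label{convex}
The future $K(P)$ is convex if and only if the ratios $p_i/p_i^*$ take at most two values. In this
case $K(P)=\Pi(P)$.
\end{corollary}

\begin{proof}
With at most two values no triple can be reversed, and Theorem~\ref{exact} gives $K(P)=\Pi(P)$.

Suppose that there are at least three values, so $n\geq3$. An exchange cannot make a non-constant
$x$ constant: if the two neighbours differ, their common new value lies strictly between the old
ones, whereas the value of a third state does not. So, for every $\tau$, exchanges lead from $P$
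to some $V\in\mathcal C_\tau$ with $V\neq P^*$. Then $V(B)>P^*(B)$ for all non-empty proper initial
segments, and $\mathcal C_\tau(V)$ contains all points of $\mathcal C_\tau$ near $P^*$. Hence $P^*$
is an interior point of $K(P)$ in the simplex.

Assume that $K(P)$ is convex. By Proposition~\ref{finite}(b), it is a polytope whose boundary is
covered by finitely many hyperplanes of the forms $P'(B)={\rm const}$ and $x'_i=x'_j$. Each facet
lies in one of them. Those of the second form pass through the interior point $P^*$, so they
contain no facet. Replacing $B$ by its complement where necessary, we see that $K(P)$ is defined
by upper bounds on probabilities of events. Theorem~\ref{event} then gives $K(P)=\Pi(P)$. This
contradicts Theorem~\ref{exact} for an ordering that reverses a triple.
\end{proof}

Any family of convex Lyapunov functions allows a convex set of distributions. Consequently,
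whenever some such family describes the future of $P$ exactly, the event entropies already do.

\section{Examples: a pure initial state and a finite memory}

Let all the probability start in state $1$. By (\ref{linear}) and Corollary~\ref{convex}, a
distribution $P'$ is attainable if and only if
\begin{equation}\label{pure}
\boxed{P'(B)\leq\Pr\big(\eta_1<\eta(B)\big)=1-\prod_{j\in B}\frac{p_1^*}{p_1^*+p_j^*}
\quad\mbox{for all }B\not\ni1.}
\end{equation}
For the equidistribution the bound is $1-2^{-|B|}$. For sequences of pairwise averagings, that
bound is the complete-graph case of \cite[Proposition~2.1]{Tea}.

Formula (\ref{pure}) also shows that the exponential law is forced. Suppose that (\ref{max}) held
for all equilibria with weights $\eta_i=p_i^*\xi_i$, where the $\xi_i$ are independent copies of a
non-negative variable $\xi$ of mean $1$. Let $B$ consist of $m$ states with $p_j^*=sp_1^*/m$, and
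let $m\to\infty$. The law of large numbers gives $\E\min\{\xi,s\}=1-e^{-s}$ for all $s>0$. Thus
$\xi$ is exponential.

Next, attach a memory with $N$ states and a positive equilibrium $\mu$. Start from $P\otimes\mu$,
and allow all Markov processes on the product with equilibrium $P^*\otimes\mu$. Let $H_B^\mu(P)$ be
the largest attainable probability that the original system is in $B$. Particular protocols of this
kind were analysed in \cite{KF,CJK}. Theorem~\ref{event} gives the optimum over all protocols.

\begin{corollary}\label{memory}
Let $B$ be a non-empty proper set of states. For fixed $N$, the uniform $\mu$ maximizes
$H_B^\mu(P)$. For this $\mu$,
\begin{equation}\label{deficit}
\Lambda_P(P^*(B))-H_B^\mu(P)=\frac12\int_0^\infty\big(\E|Z_\theta|-|\E Z_\theta|\big)\,\D\theta,
\end{equation}
where $Z_\theta$ is the mean of $N$ independent copies of $\eta(A_\theta)-\eta(B)$.

Fix $P^*$, $P$ and $B$, and let $N\to\infty$. If no level set $A_\theta$ has
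$P^*(A_\theta)=P^*(B)$, the deficit {\rm(\ref{deficit})} is exponentially small. Otherwise, let $A$
be this level set and $\ell$ the length of the interval where $A_\theta=A$. The deficit is then
$$\ell\,\Big(\frac1{2\pi N}\sum_{i\in A\triangle B}(p_i^*)^2\Big)^{1/2}+o(N^{-1/2}).$$
\end{corollary}

\begin{proof}
By Theorem~\ref{event} on the product space, $H_B^\mu(P)$ is given by (\ref{HB}) with $\eta_i$
replaced by $p_i^*\sum_a\mu_a\xi_{ia}$, where the $\xi_{ia}$ are independent standard exponentials.
For fixed $\xi$, the minimum in (\ref{HB}) is concave in $\mu$. Its expectation is also symmetric in
$\mu$, so it is maximal at the uniform distribution.

Formula (\ref{deficit}) follows from $\min\{u,v\}=(u+v-|u-v|)/2$. Its integrand vanishes for
$\theta\geq\max_ix_i$, and there are finitely many level sets. If $\E Z_\theta\neq0$, the integrand
is twice the expectation of $|Z_\theta|$ on the event that $Z_\theta$ has the sign opposite to its
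mean. This is exponentially small by the Chernoff bound. If $\E Z_\theta=0$, the variables
$\sqrt N Z_\theta$ have the constant variance $v=\sum_{i\in A\triangle B}(p_i^*)^2$. They are
therefore uniformly integrable, and the central limit theorem gives
$\sqrt N\,\E|Z_\theta|\to\sqrt{2v/\pi}$.
\end{proof}

\section{Conclusion}

The event entropies insert a new relation between the Markov order and the order of all
$f$-divergences:
$$(P\succ P')\;\Rightarrow\;\big(H_B(P)\geq H_B(P')\mbox{ for all }B\big)\;\Rightarrow\;
\big(H_h(P)\geq H_h(P')\mbox{ for all convex }h\big).$$
The second implication follows from Theorem~\ref{criterion}(iv), because $FD^{-1}$ is a stochastic
matrix that preserves $P^*$.

Neither implication can be reversed. Take three equiprobable states and
$P=(\frac23,\frac13,0)$. The distribution $(0,\frac13,\frac23)$ has the same $f$-divergences as $P$,
but it is excluded by $H_{\{3\}}(P)=\frac5{12}$. The distribution $(\frac14,\frac13,\frac5{12})$ is
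the vertex $V^\tau$ for $\tau=(3,2,1)$. All event entropies allow it, and Theorem~\ref{exact} shows
that it is unattainable.

The middle relation takes only $n-1$ explicit inequalities to check. It gives the exact attainable
probability of every event, and it can differ from the Markov order only when a triple of states is
reversed. We do not know whether the whole family (\ref{Hh}) defines a strictly stronger relation
than the event entropies alone.

\section*{Appendix. The finite description of the Markov order}

\begin{proof}[Proof of Proposition~\ref{finite}]
(a) Number the states along $\tau$, and let $P'\in\mathcal C_\tau(V)$ with $P'\neq V$. The first
index $j$ with $v_j\neq p'_j$ has $v_j>p'_j$. Let $k>j$ be the first index with $v_k<p'_k$. Move the
amount $\min\{v_j-p'_j,\;p'_k-v_k\}$ from $j$ to $k$. Throughout this move,
$$v_j/p_j^*\geq x'_j\geq x'_k\geq v_k/p_k^*,$$
so it is a relaxation. The inequalities for initial segments persist: before position $k$ all the
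differences $v_i-p'_i$ remain non-negative, and the longer partial sums do not change. At least one
more coordinate now agrees with $P'$. Repeat.

(b) For $P\in\mathcal C_\sigma$, the function (\ref{Lorenz}) is the linear interpolation of the
points $(P^*(B),P(B))$ over the initial segments $B$ of $\sigma$. So, for $V,P'\in\mathcal C_\tau$,
the condition $P'\in\mathcal C_\tau(V)$ means $\Lambda_V\geq\Lambda_{P'}$. Also,
$$\Lambda_P(s)=\max\Big\{\sum_iw_ip_i\;\Big|\;0\leq w_i\leq1,\ \sum_iw_ip_i^*=s\Big\},$$
so a stochastic matrix that preserves $P^*$ can only lower $\Lambda_P$. An exchange replaces an arc
of $\Lambda_P$ by its chord, over an interval that depends only on the ordering and the pair. It
therefore preserves an inequality $\Lambda_P\geq\Lambda_{P'}$ between two points of one compartment.

Write $P\mathrel{R}P'$ if there are orderings $\sigma,\tau$ with $P\in\mathcal C_\sigma$, and a
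sequence of exchanges from $\sigma$ to $\tau$ that takes $P$ to some $V$ with
$P'\in\mathcal C_\tau(V)$. By (a), $R$ is contained in the Markov order.

Two orderings whose compartments contain the same distribution are joined by exchanges of tied
states, which do not move it. Together with the monotonicity of exchanges, this shows that $R$ is
transitive.

If a sequence visits an ordering twice, delete the loop. The Lorenz function at the first visit is
at least that at the second, so the final Lorenz function does not fall. Thus the finitely many
sequences without repeated orderings suffice, and $R$ is closed.

Finally, the curve $e^{tQ}P$ is analytic. Hence $[0,1]$ splits into finitely many intervals, on each
of which the curve stays in one closed compartment. The distributions at the two ends of such an
interval are related by $R$, with the empty sequence of exchanges. So $P\mathrel{R}e^QP$. Being
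closed and transitive, $R$ contains the Markov order and hence equals it.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Renyi} A. R\'enyi, On measures of entropy and information, in: Proc. 4th Berkeley Symp.
Math. Statist. Probab., Vol.~1, 1961, 547--561.

\bibitem{Csiszar} I. Csisz\'ar, Eine informationstheoretische Ungleichung und ihre Anwendung auf den
Beweis der Ergodizit\"at von Markoffschen Ketten, Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl. 8
(1963) 85--108.

\bibitem{Morimoto} T. Morimoto, Markov processes and the $H$-theorem, J. Phys. Soc. Japan 18 (1963)
328--331.

\bibitem{GGJ} A.N. Gorban, P.A. Gorban, G. Judge, Entropy: the Markov ordering approach, Entropy 12
(2010) 1145--1193.

\bibitem{Maxallent} A.N. Gorban, Maxallent: maximizers of all entropies and uncertainty of
uncertainty, arXiv:1212.5142.

\bibitem{Zylka} C. Zylka, A note on the attainability of states by equalizing processes, Theor.
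Chim. Acta 68 (1985) 363.

\bibitem{TW} D. Thon, S.W. Wallace, Dalton transfers, inequality and altruism, Soc. Choice Welfare
22 (2004) 447.

\bibitem{HSF1} M.J. Hay, J. Schiff, N.J. Fisch, Maximal energy extraction under discrete diffusive
exchange, Phys. Plasmas 22 (2015) 102108.

\bibitem{HSF2} M.J. Hay, J. Schiff, N.J. Fisch, On extreme points of the diffusion polytope,
arXiv:1604.08573.

\bibitem{BJS} S.C. Billey, W. Jockusch, R.P. Stanley, Some combinatorial properties of Schubert
polynomials, J. Algebraic Combin. 2 (1993) 345--374.

\bibitem{LK} M. Lostaglio, K. Korzekwa, Continuous thermomajorization and a complete set of laws for
Markovian thermal processes, arXiv:2111.12130.

\bibitem{KL} K. Korzekwa, M. Lostaglio, Optimizing thermalizations, arXiv:2202.12616.

\bibitem{G14} A.N. Gorban, General $H$-theorem and entropies that violate the second law,
arXiv:1212.6767.

\bibitem{G19} A.N. Gorban, New universal Lyapunov functions for non-linear reaction networks,
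arXiv:1902.05351.

\bibitem{KLN} K.S. Kaminsky, E.M. Luks, P.I. Nelson, Strategy, nontransitive dominance and the
exponential distribution, Austral. J. Statist. 26 (1984) 111--118.

\bibitem{BS} L.J. Billera, B. Sturmfels, Fiber polytopes, Ann. of Math. 135 (1992) 527--549.

\bibitem{Perry} C. Perry, P. \'Cwikli\'nski, J. Anders, M. Horodecki, J. Oppenheim, A sufficient set
of experimentally implementable thermal operations, arXiv:1511.06553.

\bibitem{Edmonds} J. Edmonds, Submodular functions, matroids, and certain polyhedra, in:
Combinatorial Structures and Their Applications, Gordon and Breach, 1970, 69--87.

\bibitem{Tea} J.P. Gollin, K. Hendrey, H. Huang, T. Huynh, B. Mohar, S. Oum, N. Yang, W.-H. Yu,
X. Zhu, Sharing tea on a graph, arXiv:2405.15353.

\bibitem{KF} E.J. Kolmes, N.J. Fisch, Recovering Gardner restacking with purely diffusive
operations, arXiv:2009.03882.

\bibitem{CJK} J. Czartowski, A. de Oliveira Junior, K. Korzekwa, Thermal recall: memory-assisted
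Markovian thermal processes, arXiv:2303.12840.

\end{thebibliography}

\end{document}
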